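# A Run-Length Formula for Unique Single-Insertion Patterns in Levenshtein's Reconstruction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Levenshtein's sequence reconstruction problem, a word $\mathbf{x}\in\mathbb{Z}_q^n$ has to be recovered from the outputs of several noisy channels. Suppose that every channel inserts exactly $t$ symbols and that no two channels use the same insertion pattern. The decoder sees the outputs either with their multiplicities (the *multiset model*) or without them (the *non-multiset model*). For $t=1$ and all $n\ge1$ and $q\ge2$, Junnila, Laihonen, Lehtilä and Padavu Devaraj proved that $\lceil (n+2)/2\rceil+1$ channels are necessary and sufficient in both models. They also showed that the two models then require equally many channels for each pair of words, and they determined all extremal pairs. We give a short, self-contained proof of these three statements. It uses no induction and rests on one exact formula, valid for $t=1$ and any two distinct words. The formula also yields their code construction for $t=1$. Finally, double counting turns the result for $t=1$ into a lower bound for every $t\ge1$, which exceeds their general lower bound.

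**Keywords:** sequence reconstruction, insertion errors, unique error patterns, runs.

## I. Introduction

How many noisy copies of a word are needed to identify it? This is *Levenshtein's sequence reconstruction problem* [1]. It arises, for example, in DNA-based storage, where reading a stored strand returns many corrupted copies of it.

We first fix the notation. Throughout, $n\ge1$, $q\ge2$ and $t\ge1$ are integers, and $\mathbb{Z}_q^n$ is the set of words of length $n$ over $\{0,\dots,q-1\}$. Words are set in boldface, $|\mathbf{x}|$ is the length of $\mathbf{x}$, and $\varepsilon$ is the empty word. We write $a^k$ for $k$ copies of the symbol $a$, and $[i,j]$ for the set of integers $k$ with $i\le k\le j$. A *run* of a word is a maximal block of equal consecutive symbols.

In the traditional model, the outputs of the channels must be distinct. Levenshtein [2] solved this problem for insertions; for a single insertion, three outputs suffice. Junnila, Laihonen and Lehtilä [3] proposed to require instead that the *error patterns* be distinct, so that an output may be repeated. For insertions, the resulting two models were studied by Junnila, Laihonen, Lehtilä and Padavu Devaraj [4] (see [5] for the conference version).

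An *insertion vector* of weight $t$ is a list $(\mathbf{e}_0,\dots,\mathbf{e}_n)$ of possibly empty words of total length $t$. It turns $\mathbf{x}=x_1\cdots x_n$ into $\mathbf{e}_0x_1\mathbf{e}_1\cdots x_n\mathbf{e}_n$.

**Definition 1** ([3], [4])**.** A word is sent through $N$ channels, which apply $N$ distinct insertion vectors of weight exactly $t$. In the *multiset model*, the decoder observes the multiset of the outputs. In the *non-multiset model*, it observes the set of the outputs and knows $N$.

For distinct $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$, let $N^m_{\mathbf{x},\mathbf{x}'}$ and $N^{nm}_{\mathbf{x},\mathbf{x}'}$ be the largest $N$ for which the two words can produce the same observation in the respective model (zero if they never can). For a code $C\subseteq\mathbb{Z}_q^n$ with $|C|\ge2$, let $N_q^m(C;n,t)$ and $N_q^{nm}(C;n,t)$ be the maxima of these numbers over all pairs of distinct codewords. Adding one gives the least number of channels that always identifies the codeword. We omit $C$ when $C=\mathbb{Z}_q^n$, and we call a pair *extremal* if it attains the maximum in that case.

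The main result of [4] is the following (see Corollary 18, Theorems 19, 21 and 22, and Corollary 23 there).

**Theorem 2** ([4])**.** *Let $t=1$, $n\ge1$ and $q\ge2$, and put $r=\lfloor (n-1)/2\rfloor$.*

1. *For all distinct $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$, we have $N^m_{\mathbf{x},\mathbf{x}'}=N^{nm}_{\mathbf{x},\mathbf{x}'}$.*
2. *We have $N_q^m(n,1)=N_q^{nm}(n,1)=r+2=\lceil (n+2)/2\rceil$.*
3. *In both models, the extremal pairs are exactly the following, where $a$ and $b$ are distinct symbols:*
   - *(A) $\{\mathbf{p}\,a^{r+1}b^{r}\,\mathbf{s},\ \mathbf{p}\,a^{r}b^{r+1}\,\mathbf{s}\}$, where the words $\mathbf{p}$ and $\mathbf{s}$ have total length $0$ if $n$ is odd and $1$ if $n$ is even;*
   - *(B) $\{a^{r+1}ba^{r},\ a^{r}ba^{r+1}\}$, if $n$ is even.*

In [4], the upper bound and the equality of the models are obtained by two separate case analyses. The lower bound and the extremal pairs for odd and even $n$ take three inductions. The last two of these depend on a recursive inequality, which is proved through six lemmas in an appendix. We replace all of this by an exact formula for an arbitrary pair of words (Theorem 4), from which Theorem 2 can be read off.

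The two ingredients of the formula are known, and we reprove both. The first is that two words have at most two common outputs [2], which can be located from the first and last coordinates where the words differ. This argument appears in Cai, Kiah, Nguyen and Yaakobi [6, Proposition 9], where it is written out for deletions. It is also used in Sun and Ge [7] and in the proofs of [4, Theorems 8 and 19]. The second is the standard fact that the multiplicity of an output is the length of a run. Such multiplicities are also called embedding numbers; see, for example, [8]. Our contribution is to compute all the relevant multiplicities exactly at the outset, which makes the case analyses and the inductions unnecessary.

Section II expresses both models in terms of multiplicities, and Section III proves Theorem 2. The next two sections are applications and are not needed for that proof. Section IV recovers the recursive inequality and the code construction of [4], and Section V improves the general lower bound of [4]. We conclude in Section VI.

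## II. Basics

For $\mathbf{x}\in\mathbb{Z}_q^n$ and $\mathbf{y}\in\mathbb{Z}_q^{n+t}$, let $m_{\mathbf{x}}(\mathbf{y})$ be the number of insertion vectors that turn $\mathbf{x}$ into $\mathbf{y}$. An insertion vector amounts to a choice of $t$ positions of the output and of the symbols placed there. Hence $m_{\mathbf{x}}(\mathbf{y})$ *is the number of sets of $t$ positions of $\mathbf{y}$ whose deletion leaves $\mathbf{x}$.*

For distinct $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$, let $A$ be the set of their *common outputs*, that is, of the words $\mathbf{y}\in\mathbb{Z}_q^{n+t}$ with $m_{\mathbf{x}}(\mathbf{y})\ge1$ and $m_{\mathbf{x}'}(\mathbf{y})\ge1$. The next two formulas are Equations (3) and (5) of [4]. We verify them for completeness.

### A. On the Multiset Model

The word $\mathbf{x}$ can produce a given multiset exactly when each $\mathbf{y}$ occurs in it at most $m_{\mathbf{x}}(\mathbf{y})$ times. Therefore,

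$$
N^m_{\mathbf{x},\mathbf{x}'}=\sum_{\mathbf{y}\in A}\min\bigl(m_{\mathbf{x}}(\mathbf{y}),\,m_{\mathbf{x}'}(\mathbf{y})\bigr). \tag{1}
$$

### B. On the Non-Multiset Model

The word $\mathbf{x}$ can produce a set $Y$ with $N$ channels exactly when every word of $Y$ is an output of $\mathbf{x}$ and $|Y|\le N\le\sum_{\mathbf{y}\in Y}m_{\mathbf{x}}(\mathbf{y})$. A set produced by both words lies in $A$, and so

$$
N^{nm}_{\mathbf{x},\mathbf{x}'}=\min\Bigl(\sum_{\mathbf{y}\in A}m_{\mathbf{x}}(\mathbf{y}),\ \sum_{\mathbf{y}\in A}m_{\mathbf{x}'}(\mathbf{y})\Bigr). \tag{2}
$$

Indeed, every positive $N$ up to this value occurs: take $Y=A$ if $N\ge|A|$, and any $N$ words of $A$ otherwise.

## III. Analysis of $N_q^m(n,1)$ and $N_q^{nm}(n,1)$

In this section, $t=1$.

**Observation 3.** *Let $\mathbf{y}\in\mathbb{Z}_q^{n+1}$.*

- *(i) For $i<j$, the words obtained by deleting position $i$ and position $j$ of $\mathbf{y}$ can differ only in the coordinates $[i,j-1]$.*
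- *(ii) If $\mathbf{y}$ is obtained from $\mathbf{x}$ by inserting one symbol, then $m_{\mathbf{x}}(\mathbf{y})$ is the length of the run of $\mathbf{y}$ that contains this symbol.*

*Proof.* In coordinate $k$, both words of (i) have $y_k$ if $k<i$, and both have $y_{k+1}$ if $k\ge j$. This proves (i). For $k\in[i,j-1]$, they have $y_{k+1}$ and $y_k$, respectively. Thus the two deletions give the same word exactly when $y_i=\dots=y_j$, which proves (ii). ∎

### A. Exact Values

Let $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$ be distinct. Write

$$
\mathbf{x}=\mathbf{u}\,\mathbf{w}\,\mathbf{v},\qquad \mathbf{x}'=\mathbf{u}\,\mathbf{w}'\,\mathbf{v},
$$

where $\mathbf{u}$ is the longest common prefix and $\mathbf{v}$ is the longest common suffix. Let $\mathbf{w}$ begin with $a$ and end with $c$, and let $\mathbf{w}'$ begin with $b$ and end with $d$. Then $a\ne b$ and $c\ne d$. (If $|\mathbf{w}|=1$, then $c=a$ and $d=b$.)

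For a symbol $f$, let $L_f$ be the number of consecutive $f$'s at the end of $\mathbf{u}$, and let $R_f$ be the number of consecutive $f$'s at the beginning of $\mathbf{v}$. Finally, put

$$
\delta=\begin{cases}1&\text{if }\mathbf{w}d=a\mathbf{w}',\\0&\text{otherwise,}\end{cases}
\qquad
\delta'=\begin{cases}1&\text{if }\mathbf{w}'c=b\mathbf{w},\\0&\text{otherwise.}\end{cases}
$$

Interchanging $\mathbf{x}$ and $\mathbf{x}'$ interchanges $a$ with $b$, $c$ with $d$, and $\delta$ with $\delta'$. Since $\mathbf{u}$ cannot end in both $a$ and $b$, we can always order the two words so that $L_b=0$.

**Theorem 4.** *If $t=1$, then for all distinct $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$,*

$$
N^m_{\mathbf{x},\mathbf{x}'}=N^{nm}_{\mathbf{x},\mathbf{x}'}
=\delta\bigl(1+\min(L_a,R_d)\bigr)+\delta'\bigl(1+\min(L_b,R_c)\bigr). \tag{3}
$$

*Proof.* We first determine $A$. Let $\mathbf{y}\in A$, and suppose that deleting position $i$ gives $\mathbf{x}$ and deleting position $j$ gives $\mathbf{x}'$. Clearly, $i\ne j$.

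Assume that $j<i$. The words $\mathbf{x}$ and $\mathbf{x}'$ differ in the coordinates $|\mathbf{u}|+1$ and $|\mathbf{u}\mathbf{w}|$, so Observation 3(i) gives $i>|\mathbf{u}\mathbf{w}|$ and $j\le|\mathbf{u}|+1$. The first inequality shows that $\mathbf{y}$ begins with $\mathbf{u}\mathbf{w}$, and the second that it ends with $\mathbf{w}'\mathbf{v}$. In particular, it begins with $\mathbf{u}a$ and ends with $d\mathbf{v}$. As $|\mathbf{y}|=n+1$, it follows that $\delta=1$ and that $\mathbf{y}$ equals

$$
\mathbf{z}=\mathbf{u}\,\mathbf{w}\,\underline{d}\,\mathbf{v}=\mathbf{u}\,\underline{a}\,\mathbf{w}'\,\mathbf{v}.
$$

Symmetrically, if $i<j$, then $\delta'=1$ and $\mathbf{y}$ equals

$$
\mathbf{z}'=\mathbf{u}\,\underline{b}\,\mathbf{w}\,\mathbf{v}=\mathbf{u}\,\mathbf{w}'\,\underline{c}\,\mathbf{v}.
$$

Conversely, deleting the underlined symbols shows that $\mathbf{z}\in A$ whenever $\delta=1$, and that $\mathbf{z}'\in A$ whenever $\delta'=1$. These two words are distinct, because $a\ne b$.

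Next, we find the multiplicities using Observation 3(ii). In $\mathbf{z}$, the underlined $d$ comes right after $c\ne d$, so its run has length $1+R_d$. The underlined $a$ comes right before $b\ne a$, so its run has length $1+L_a$. The word $\mathbf{z}'$ is symmetric. Thus $A$ is described by the following table.

| common output | present when | $m_{\mathbf{x}}$ | $m_{\mathbf{x}'}$ |
|:---:|:---:|:---:|:---:|
| $\mathbf{z}$ | $\delta=1$ | $1+R_d$ | $1+L_a$ |
| $\mathbf{z}'$ | $\delta'=1$ | $1+L_b$ | $1+R_c$ |

By (1), the number $N^m_{\mathbf{x},\mathbf{x}'}$ equals the right-hand side of (3). If $|A|\le1$, then (1) and (2) coincide. If $|A|=2$, order the words so that $L_b=0$. Since $\mathbf{v}$ cannot begin with both $c$ and $d$, we have $R_c=0$ or $R_d=0$. In either case, (2) gives

$$
N^{nm}_{\mathbf{x},\mathbf{x}'}=2+\min(R_d,\,L_a+R_c)=2+\min(R_d,\,L_a)=N^m_{\mathbf{x},\mathbf{x}'}.\qquad ∎
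$$

This proves part 1 of Theorem 2. We denote the common value in (3) by $N_{\mathbf{x},\mathbf{x}'}$. When the words are ordered so that $L_b=0$, the formula becomes

$$
N_{\mathbf{x},\mathbf{x}'}=\delta\bigl(1+\min(L_a,R_d)\bigr)+\delta'. \tag{4}
$$

**Example 5.** For $\mathbf{x}=0010$ and $\mathbf{x}'=0110$, we have $\mathbf{u}=0$, $\mathbf{w}=0$, $\mathbf{w}'=1$ and $\mathbf{v}=10$. Here $\delta=\delta'=1$, $L_a=R_d=1$ and $L_b=0$, so $N_{\mathbf{x},\mathbf{x}'}=3$. Indeed, each of the two words produces $\mathbf{z}=00110$ in two ways and $\mathbf{z}'=01010$ in one way.

*Proof of Theorem 2, part 2.* We have $L_a+R_d\le|\mathbf{u}|+|\mathbf{v}|\le n-1$, and hence $\min(L_a,R_d)\le r$. By (4), every pair satisfies $N_{\mathbf{x},\mathbf{x}'}\le r+2$.

A pair of type (A) has $\mathbf{u}=\mathbf{p}a^r$, $\mathbf{w}=a$, $\mathbf{w}'=b$ and $\mathbf{v}=b^r\mathbf{s}$. A pair of type (B) has $\mathbf{u}=\mathbf{v}=a^r$, $\mathbf{w}=ab$ and $\mathbf{w}'=ba$. For both types, $\delta=\delta'=1$ and $L_a,R_d\ge r$, so (3) gives $N_{\mathbf{x},\mathbf{x}'}\ge r+2$. Pairs of type (A) exist for all $n$ and $q$, and the claim follows. ∎

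### B. Extremal Word Pairs

*Proof of Theorem 2, part 3.* We have just seen that the listed pairs are extremal. Conversely, let $N_{\mathbf{x},\mathbf{x}'}=r+2$, and order the words so that $L_b=0$. Since $\min(L_a,R_d)\le r$, formula (4) forces $\delta=\delta'=1$ and $L_a,R_d\ge r$. Thus $\mathbf{u}=\mathbf{p}a^r$ and $\mathbf{v}=d^r\mathbf{s}$ for some words $\mathbf{p}$ and $\mathbf{s}$, and

$$
|\mathbf{p}|+|\mathbf{w}|+|\mathbf{s}|=n-2r=\begin{cases}1&\text{if $n$ is odd,}\\2&\text{if $n$ is even.}\end{cases}
$$

If $|\mathbf{w}|=1$, then $\mathbf{w}=a$ and $\mathbf{w}'=b=d$, so the pair is of type (A).

If $|\mathbf{w}|=2$, then $n$ is even, $\mathbf{p}=\mathbf{s}=\varepsilon$, $\mathbf{w}=ac$ and $\mathbf{w}'=bd$. The conditions $\delta=\delta'=1$ read $acd=abd$ and $bdc=bac$. Hence $c=b$ and $d=a$, so the pair is of type (B). ∎

## IV. A Bound on $N_q^m(C;n,1)$

Formula (4) also gives the inequality to which the appendix of [4] is devoted, together with the code construction based on it [4, Theorems 11 and 25].

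**Corollary 6** ([4])**.** *Let $t=1$. For distinct $\mathbf{x},\mathbf{x}'\in\mathbb{Z}_q^n$ and any symbols $f$ and $g$,*

$$
N_{\mathbf{x},\mathbf{x}'}\le N_{f\mathbf{x}g,\,f\mathbf{x}'g}\le N_{\mathbf{x},\mathbf{x}'}+1. \tag{5}
$$

*Consequently, if $C\subseteq\mathbb{Z}_q^n$ and $|C|\ge2$, then the code $C'=\{f\mathbf{x}g\mid \mathbf{x}\in C,\ f,g\in\mathbb{Z}_q\}$ of size $q^2|C|$ satisfies*

$$
N_q^m(C';n+2,1)\le\max\bigl(N_q^m(C;n,1)+1,\ 2\bigr).
$$

*Proof.* Order the words so that $f\mathbf{u}$ does not end in $b$. Then (4) applies to both pairs in (5). Adding $f$ and $g$ leaves $\mathbf{w}$, $\mathbf{w}'$, $\delta$ and $\delta'$ unchanged, and it increases each of $L_a$ and $R_d$ by $0$ or $1$. This proves (5).

If two codewords of $C'$ agree in both their first and their last symbols, then (5) applies to them. Otherwise, their common prefix or their common suffix is empty. Both minima in (3) then vanish, and the value is at most $2$. ∎

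## V. A General Bound for $t\ge1$

A pair that is hard to distinguish after one insertion remains so after further insertions. The proof below is a counting form of the data processing inequality for the total variation distance. Identity (6) is the familiar relation between the numbers of subsequences of different lengths.

**Theorem 7.** *For all $n\ge1$, $q\ge2$ and $t\ge1$,*

$$
N_q^{nm}(n,t)\ \ge\ N_q^m(n,t)\ \ge\ \frac{\lceil (n+2)/2\rceil}{n+1}\,q^{t-1}\binom{n+t}{t}.
$$

*Proof.* The first inequality is immediate from (1) and (2). For the second, let $\mathbf{x},\mathbf{x}'$ be an extremal pair for one insertion, and let $\mathbf{z}\in\mathbb{Z}_q^{n+t}$.

Count the sets of $t$ positions of $\mathbf{z}$ whose deletion leaves $\mathbf{x}$, with one of the $t$ positions marked. Deleting the unmarked positions first leaves a word $\mathbf{y}$ of length $n+1$. Hence

$$
t\,m_{\mathbf{x}}(\mathbf{z})=\sum_{\mathbf{y}\in\mathbb{Z}_q^{n+1}}m_{\mathbf{x}}(\mathbf{y})\,m_{\mathbf{y}}(\mathbf{z}). \tag{6}
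$$

(For $t=1$, read $m_{\mathbf{y}}(\mathbf{z})$ as $1$ if $\mathbf{y}=\mathbf{z}$ and as $0$ otherwise.) The same identity holds for $\mathbf{x}'$, and so

$$
t\min\bigl(m_{\mathbf{x}}(\mathbf{z}),m_{\mathbf{x}'}(\mathbf{z})\bigr)\ge\sum_{\mathbf{y}\in\mathbb{Z}_q^{n+1}}\min\bigl(m_{\mathbf{x}}(\mathbf{y}),m_{\mathbf{x}'}(\mathbf{y})\bigr)\,m_{\mathbf{y}}(\mathbf{z}).
$$

Now sum over $\mathbf{z}$. For each $\mathbf{y}$, the sum $\sum_{\mathbf{z}}m_{\mathbf{y}}(\mathbf{z})$ is the number $q^{t-1}\binom{n+t}{t-1}$ of all insertion vectors of weight $t-1$ for a word of length $n+1$. By (1) and Theorem 2,

$$
t\,N_q^m(n,t)\ge\Bigl\lceil\frac{n+2}{2}\Bigr\rceil q^{t-1}\binom{n+t}{t-1}.
$$

The claim follows, as $\frac1t\binom{n+t}{t-1}=\frac1{n+1}\binom{n+t}{t}$. ∎

**Remark 8.** The lower bound of [4, Theorem 27], stated for $n\ge3$, is at most $q^{t-1}S$, where

$$
S=\sum_{i=0}^{\lceil n/2\rceil-1}h(n-1-2i),\qquad h(j)=\binom{j+t-1}{t-1}.
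$$

Since $h$ is non-decreasing, $2S\le\sum_{j=0}^{n}h(j)=\binom{n+t}{t}$. The fraction in Theorem 7 exceeds $1/2$, so the new bound is strictly larger for all $n\ge3$, $q\ge2$ and $t\ge1$. For example, when $q=2$ and $n=t=4$, it gives $336$ in place of $184$. The exact value, found by computer in [4], is $640$.

## VI. Conclusion

For a single insertion, a pair of words has at most two common outputs, and their multiplicities are four run lengths. This determines the number of channels for every pair in both models. The maximum, the extremal pairs and the code construction of [4] all follow directly.

For $t\ge2$, we have proved only a lower bound, and we have not revisited the recursive upper bound of [4]. The two models can differ in this range: for $q=t=2$, the pair $01,11$ has $N^m_{01,11}=11$ and $N^{nm}_{01,11}=14$ [4, Example 4]. It would be interesting to know whether a similar table of multiplicities gives a short treatment of two insertions.
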